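# THE BEST RATE OF THE DAI–YUAN METHOD UNDER EFFICIENT LINE SEARCHES FOR UNIFORMLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dai and Yuan proved that their conjugate gradient method converges for strictly convex functions under the Goldstein line search, and for uniformly convex functions under two Armijo-type line searches. We obtain polynomial rates for all three. For uniformly convex functions with Lipschitz gradient and condition number $\kappa>1$, either Armijo-type search with a suitable parameter gives $f(x_k)-f^*=O(k^{-\zeta})$, for any prescribed $\zeta<(\sqrt\kappa+1)/(\sqrt\kappa-1)$. This threshold is exact. No deterministic efficient line search, using function values on the search rays and inner products of the gradients at the iterates, guarantees a larger exponent independently of the dimension. We also show that strict convexity suffices for convergence under all three line searches, and that two of them need no Lipschitz condition.

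**Keywords:** unconstrained optimization, conjugate gradient, line search, convex, rate of convergence, lower bound.

## 1 INTRODUCTION

We are concerned with the problem

$$\min f(x),\quad x\in R^n,\tag{1.1}$$

where $f$ has a continuous gradient $g$. Write $f_k=f(x_k)$, $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. The Dai–Yuan (DY) method [4] is the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\frac{\|g_{k+1}\|^2}{d_k^Ty_k}\,d_k,\tag{1.2}$$

in which a line search supplies $\alpha_k>0$. It is usually analysed under the following hypothesis.

**Assumption 1.1** *The function $f$ is bounded below, and $g$ is $L$-Lipschitz on a neighborhood of $\mathcal L=\{x:f(x)\le f_1\}$.*

Dai and Yuan [3] studied three line searches for convex problems. The Goldstein line search requires

$$\delta_1\alpha_kg_k^Td_k\le f_{k+1}-f_k\le\delta_2\alpha_kg_k^Td_k,\qquad 0<\delta_2<\delta_1<1.\tag{1.3}$$

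The Armijo line search takes the largest $\alpha_k\in\{1,\lambda,\lambda^2,\dots\}$, where $0<\lambda<1$, for which

$$f_{k+1}-f_k\le\delta\alpha_kg_k^Td_k,\qquad 0<\delta<1.\tag{1.4}$$

The second Armijo-type line search does the same with the test

$$f_{k+1}-f_k\le-\delta\alpha_k^2\|d_k\|^2,\qquad \delta>0.\tag{1.5}$$

Under Assumption 1.1, they proved that $\liminf\|g_k\|=0$ for (1.3) if $f$ is strictly convex, and that $\|g_k\|\to0$ for (1.4) and (1.5) if $f$ is uniformly convex. No rate was given.

Dai [2] later extended the convergence theory to further line searches, and Sun and Zhang [11] treated steplengths given by a formula. With exact line searches the DY method is the Fletcher–Reeves method. For that case Das Gupta, Freund, Sun and Taylor [5] obtained a nonasymptotic bound on uniformly convex functions, and computed worst cases over a few iterations. Linear or accelerated rates are known for methods that add restarts [9] or accelerated gradient steps [6]. These results leave open how fast the unmodified iteration (1.2) can be made by the choice of line search.

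In this paper we answer that question for deterministic efficient line searches, which are defined before Theorem 2.3. We first weaken the hypotheses of the three convergence theorems of [3] (see Theorem 2.1). We then prove rates for convex functions with Lipschitz gradient and a minimizer, assuming strict or uniform convexity (see Theorem 2.2). For condition number $\kappa$, the exponents of both Armijo-type searches approach

$$\zeta^*(\kappa)=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\tag{1.6}$$

as $\delta$ increases. Our main result is that, for every $\kappa>1$, no efficient line search has a dimension-independent rate with a larger exponent (see Theorem 2.3 and Corollary 2.7). The last section discusses the scope of these results.

## 2 MAIN RESULTS

We assume that $g_k\ne0$ for all $k$, since otherwise the method has terminated. For $0\le\mu<L$, let $\mathcal F_{\mu,L}$ be the class of functions with $L$-Lipschitz gradient for which $f-\frac\mu2\|\cdot\|^2$ is convex. When $\mu>0$, these functions are uniformly convex and we put $\kappa=L/\mu$.

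It is convenient to normalize the directions. Let $p_0=0$, $t_0=1$, and

$$p_k=\frac{d_k}{|g_k^Td_k|},\quad P_k=\|p_k\|^2,\quad a_k=\alpha_k|g_k^Td_k|,\quad t_k=p_k^Ty_k,\quad \nu_k=\frac{t_k}{\|g_{k+1}\|^2}.$$

If $d_k$ is a descent direction and $f$ is strictly convex along the step, then $t_k>0$, and (1.2) gives $g_{k+1}^Td_{k+1}=-1/\nu_k<0$. This is the descent property of [3]. It follows that

$$g_k^Tp_k=-1,\quad x_{k+1}=x_k+a_kp_k,\quad p_{k+1}=p_k-\nu_kg_{k+1},\quad \alpha_k=a_k\nu_{k-1},\tag{2.1}$$

$$P_{k+1}=P_k+\frac{t_k(2-t_k)}{\|g_{k+1}\|^2}.\tag{2.2}$$

Identity (2.2) is (2.21) of [3]. By (2.1), $p_{k+1}$ is the projection of $p_k$ on the hyperplane $g_{k+1}^Tp=-1$. Directions of this kind are also used in [9].

Put $\bar\delta=\delta_2$ for (1.3), $\bar\delta=\delta$ for (1.4), and $\bar\delta=2\delta/(2\delta+L)$ for (1.5). Then

$$f_k-f_{k+1}\ge\bar\delta a_k.\tag{2.3}$$

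For (1.5) this uses the Lipschitz condition along the step, through the bound

$$f(x_k+ap_k)-f_k\le-a+\tfrac12La^2P_k.\tag{2.4}$$

**Theorem 2.1** *Suppose that $f$ is continuously differentiable, $\mathcal L$ is convex, and $f$ is strictly convex on $\mathcal L$. Consider the method (1.2) with the Goldstein or the Armijo line search. Then $f_k\to\inf f\in[-\infty,\infty)$. If Assumption 1.1 also holds, then $f_k\to\inf f$ and $\|g_k\|\to0$ for each of (1.3), (1.4) and (1.5).*

**Proof.** Suppose that $\lim f_k>\inf f$. Then there are $\varepsilon>0$ and a closed ball, with center $z$ and radius $\varrho>0$, on which $f\le f_k-\varepsilon$ for all $k$. By (2.3), the sums $A_k=\sum_{j\ge k}a_j$ are finite and tend to zero. Let $w_k=x_k+A_kp_k$. From (2.1),

$$w_k-w_{k+1}=A_{k+1}\nu_kg_{k+1}.$$

For large $k$ and every $u$ in the ball, convexity gives $g_{k+1}^T(w_{k+1}-u)\ge\varepsilon-A_{k+1}\ge0$. Hence $g_{k+1}^T(w_{k+1}-z)\ge\varrho\|g_{k+1}\|$, and

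$$\|w_k-z\|^2\ge\|w_{k+1}-z\|^2+2\varrho\|w_k-w_{k+1}\|.$$

Thus $w_k$ has a limit $w$. Since $x_{k+1}=x_k+(a_k/A_k)(w_k-x_k)$ and $\prod(1-a_k/A_k)=0$, we also have $x_k\to w$. Moreover $g(w)\neq0$, because $f(w)>f(z)$.

Let $\Sigma_k=\sum_{j<k}\nu_j$. Then (2.1) gives $-g(w)^Tp_k\ge\frac12\|g(w)\|^2\Sigma_k-C$ for some constant $C$, while (2.2) gives $P_k\le2\Sigma_k$. So $\Sigma_k$ and $P_k$ are bounded, and $\alpha_k=a_k\nu_{k-1}\to0$. In the two Armijo-type searches, the trial step $\alpha_k/\lambda$ is therefore rejected for all large $k$.

Apply the mean value theorem to this rejected step, or to the left inequality of (1.3). We get points $\xi_k\to w$ at which $g(\xi_k)^Tp_k$ is at least $-\delta_1$, $-\delta$ or $-\delta a_kP_k/\lambda$, for (1.3), (1.4) or (1.5) respectively. But $g(\xi_k)^Tp_k\to-1$, since $g$ is continuous and $p_k$ is bounded. This is a contradiction.

Under Assumption 1.1, the segment from $x_k$ to $x_k-g_k/L$ stays in $\mathcal L$. Hence $\|g_k\|^2\le2L(f_k-\inf f)\to0$. □

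We next recall an interpolation theorem. Let values $f_x$ and vectors $g_x$ be given on an arbitrary subset of a Hilbert space, and set

$$I(x,y)=f_x-f_y-g_y^T(x-y)-\frac\mu2\|x-y\|^2-\frac{\|g_x-g_y-\mu(x-y)\|^2}{2(L-\mu)}.\tag{2.5}$$

The data are the values and gradients of some $f\in\mathcal F_{\mu,L}$ if and only if $I(x,y)\ge0$ for all $x,y$. This is Theorem 1.3 of Azagra and Mudarra [1], applied to $f-\frac\mu2\|\cdot\|^2$; see also [12].

In particular, if $f\in\mathcal F_{\mu,L}$ has its minimum $f^*$ at the origin, then $I(0,x)\ge0$ yields

$$f(x)-f^*\le\frac{Lg^Tx-\frac12(\mu L\|x\|^2+\|g\|^2)}{L-\mu}\le\frac{g^Tx}{r},\qquad r=1+\sqrt{\mu/L},\tag{2.6}$$

where $g=g(x)$. This allows us to make the preceding proof quantitative.

**Theorem 2.2** *Suppose that $f\in\mathcal F_{\mu,L}$. If $\mu=0$, suppose also that $f$ is strictly convex and has a minimizer. Consider the method (1.2) with any of the line searches (1.3), (1.4), (1.5). Then*

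$$f_k-f^*\le C(f_1-f^*)\,k^{-\bar\delta r/(2-\bar\delta r)}\quad\text{for all }k\ge1.\tag{2.7}$$

*If $\mu>0$, the constant $C$ depends only on $\mu$, $L$ and the line search parameters.*

**Proof.** Let $\Delta_k=f_k-f^*$. Replacing $f(x)$ by $s^{-2}f(x^*+sx)$, where $x^*$ is the minimizer, changes neither the class nor the steplengths. So we may assume that $x^*=0$ and $\Delta_1=1$.

Put $\gamma=1/(\bar\delta r)>1/2$ and $u_k=1-\Delta_{k+1}/\Delta_k$. Let $\eta=\gamma-\frac12$ if $\mu>0$, and $\eta=\gamma-1$ if $\mu=0$. In both cases $\eta>0$ and

$$\Delta_k^{\gamma-1}\|x_k\|\le C\Delta_k^\eta,\qquad\sum_ku_k\Delta_k^\eta\le\max(1,1/\eta).\tag{2.8}$$

The first bound follows from $\|x_k\|^2\le2\Delta_k/\mu$ if $\mu>0$. If $\mu=0$, it holds because a convex function with a unique minimizer has bounded level sets. The second bound follows by comparison with an integral.

We claim that

$$\|p_k\|\le C\Delta_k^{-\gamma}.\tag{2.9}$$

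Let $w_k=x_k+r\Delta_kp_k$ and $B_k=\Delta_k^{\gamma-1}\|w_k\|$. By (2.8), it suffices to bound $B_k$. From (2.1),

$$w_{k+1}+r\Delta_{k+1}\nu_kg_{k+1}=\vartheta_kw_k+(1-\vartheta_k)x_k,\qquad\vartheta_k=1-u_k+\frac{a_k}{r\Delta_k}.$$

By (2.6) we have $g_{k+1}^Tw_{k+1}\ge0$, so the left side has norm at least $\|w_{k+1}\|$. By (2.3), $1-u_k\le\vartheta_k\le1+(\gamma-1)u_k$. Therefore

$$B_{k+1}\le(1-u_k)^{\gamma-1}\big[(1+(\gamma-1)u_k)B_k+Cu_k\Delta_k^\eta\big].\tag{2.10}$$

If $\gamma\ge1$, this gives $B_{k+1}\le B_k+Cu_k\Delta_k^\eta$, and (2.9) follows from (2.8).

If $\gamma<1$, then $\mu>0$. In this case $\|g_k\|^2\ge2\mu\Delta_k$, so that $B_1\le C$, and $\Delta_k-\Delta_{k+1}\le1/(2\mu P_k)$. There are two possibilities at each $k$.

- If $\mu P_k\le\Delta_k^{-2\gamma}$, then (2.2) gives $\mu P_{k+1}\le2\Delta_{k+1}^{-2\gamma}$, and so $B_{k+1}\le C$.
- Otherwise $u_k\le\frac12\Delta_k^{2\eta}$, and (2.10) gives $B_{k+1}\le(1+Cu_k^2)B_k+Cu_k\Delta_k^\eta$, where $u_k^2\le u_k\Delta_k^\eta$.

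By (2.8), $B_k$ is again bounded. This proves (2.9).

For a Goldstein step, or an Armijo-type step with $\alpha_k<1$, (2.4) gives $a_k\ge c/P_k$ for a constant $c>0$. If $\alpha_k=1$, then (2.1) gives

$$\frac1{a_k}=\nu_{k-1}=\frac{\|p_k-p_{k-1}\|}{\|g_k\|}\le\|p_k\|(\|p_k\|+\|p_{k-1}\|).$$

In all cases (2.3) and (2.9) yield $\Delta_k-\Delta_{k+1}\ge c\Delta_k^{2\gamma}$, with a new $c>0$. Hence $\Delta_{k+1}^{1-2\gamma}-\Delta_k^{1-2\gamma}\ge(2\gamma-1)c$. Summing gives (2.7). □

The exponent in (2.7) tends to $r/(2-r)=\zeta^*(\kappa)$ as $\bar\delta\to1$. We now show that this limit is a property of the method itself.

By a *line search* we shall mean any deterministic rule that computes $\alpha_k>0$ from the functions

$$\varphi_j(\alpha)=f(x_j+\alpha d_j),\quad\alpha\ge0,\quad j\le k,$$

and the numbers $g_i^Tg_j$, $i,j\le k$. The rule may know $\mu$ and $L$, and it may use each $\varphi_j$ in its entirety. Following Warth and Werner [13], we call it *efficient* on $\mathcal F_{\mu,L}$ if there is $\theta>0$ such that

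$$f_k-f_{k+1}\ge\theta\,\frac{(g_k^Td_k)^2}{\|d_k\|^2}=\frac\theta{P_k}\tag{2.11}$$

in every run of (1.2) on a function of this class, in every dimension.

Exact, Goldstein and Wolfe steps are well known to satisfy (2.11). When $\mu>0$, so do both Armijo-type searches. Indeed, a step that decreases $f$ has $a_kP_k\le2/\mu$, and hence $t_k\le2\kappa$. So in the case $\alpha_k=1$ we have $a_k=\|g_k\|^2/t_{k-1}\ge1/(2\kappa P_k)$.

**Theorem 2.3** *Suppose that $0<\mu<L$ and $\zeta>\zeta^*(\kappa)$. Consider the method (1.2) with any line search that is efficient on $\mathcal F_{\mu,L}$. Then there is $c>0$ such that, for every $N$, some $f\in\mathcal F_{\mu,L}$ on $R^{N+1}$ and some starting point give*

$$f_k-f^*\ge c\,(f_1-f^*)\,k^{-\zeta}>0\quad\text{for }1\le k\le N.\tag{2.12}$$

The proof needs three lemmas. We build $f$ in response to the steplengths, in the manner of the resisting oracles of [7]. The iterates are made to circle the minimizer in short steps, which is the behavior that Powell [10] observed for the Fletcher–Reeves method. On a fixed radial function the number of steps per revolution would stay bounded. We therefore make the plane of the orbit drift, so that the radial profile can be changed at each revolution without contradicting earlier data.

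We work in a separable infinite-dimensional real Hilbert space, and write $\hat x=x/\|x\|$ and $\rho_k=\|x_k\|$. The *size* of a function is the Lipschitz constant of its gradient. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$.

Fix $\varepsilon>0$ so small that $\mu'=\mu+4\varepsilon<L'=L-4\varepsilon$ and $\zeta>\zeta^*(\kappa')$, where $\kappa'=L'/\mu'$. Put

$$M=L'-\mu',\quad h=\sqrt{\mu'L'},\quad b=1+\sqrt{\kappa'}>2,\quad r'=1+1/\sqrt{\kappa'}.$$

Our radial profiles are the following members of $\mathcal F_{\mu',L'}$:

$$F_c(x)=\frac{\mu'}2\|x\|^2+M\max_{\|u\|\le c}\Big(u^Tx-\frac12\|u\|^2\Big),\qquad c\ge0.$$

For $\|x\|\ge c$ the maximum equals $c\|x\|-c^2/2$. A direct calculation shows that, when $\|x\|=bc>0$,

$$F_c(x)=h\|x\|^2/r',\qquad\nabla F_c(x)=hx,\qquad\nabla^2F_c(x)v=hv\ \text{ for }v\perp x.\tag{2.13}$$

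We may assume that $\theta\le1/(2L)$. During the construction, an exact step is taken whenever the line search fails to return a step satisfying (2.11). We shall see at the end that this never happens. Every $\varphi_k$ that we present will have a Lipschitz derivative, with $\mu\|d_k\|^2\le\varphi_k''\le L\|d_k\|^2$ almost everywhere. Thus (2.1) and (2.2) hold, and

$$\theta\le P_k(f_k-f_{k+1})\le\frac1{2\mu},\qquad\theta\le a_kP_k\le\frac2\mu,\qquad\mu\theta\le t_k\le2\kappa.\tag{2.14}$$

The constants implied by $O(\cdot)$, $\gtrsim$ and $\asymp$ depend only on $\mu,L,\theta,\varepsilon$. The first lemma produces a nearly circular orbit.

**Lemma 2.4** *For every sufficiently large $m_0$ there are $m\ge m_0$, $c_0>0$, an index $K$, a starting point, and a function $\Phi$ of size at most $2\varepsilon$ that vanishes for $\|x\|\le2bc_0$, such that the run on $F_{c_0}+\Phi$ satisfies*

$$\rho_K=\min_{k\le K}\rho_k=bc_0(1+O(m^{-2})),\qquad P_K\rho_K^2\asymp m^2,\qquad1-\rho_{K+1}/\rho_K\asymp m^{-2}.\tag{2.15}$$

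**Proof.** Start with $F_0=\frac{\mu'}2\|\cdot\|^2$ and a unit vector $x_1$. When $x_k$ is reached, choose a unit vector $n_k$ orthogonal to $x_1,n_1,\dots,n_{k-1}$, and add the bump

$$\varepsilon_1\varrho\rho_k\,(n_k^Tx)\,\chi\big(\|x-x_k\|/(\varrho\rho_k)\big).$$

Here $\varepsilon_1\le\mu'/2$ is fixed so that the bump has size at most $\varepsilon$, and $\varrho>0$ will be small in terms of $m_0$. The bump vanishes on all earlier rays. As long as the supporting balls are disjoint, the current function is $F_0(x)+O(\varrho^2)\|x\|^2$, and $g_k=\mu'x_k+\varepsilon_1\varrho\rho_kn_k$.

Consider the exterior product $\Omega_k=x_k\wedge p_k$, whose squared norm is $P_k\rho_k^2-(x_k^Tp_k)^2$. Put $\Omega_0=0$. By (2.1),

$$\Omega_k=\Omega_{k-1}-\nu_{k-1}\,x_k\wedge g_k.\tag{2.16}$$

The two terms on the right are orthogonal, and $\nu_{k-1}\rho_k^2\asymp1$ by (2.14). Hence $\|\Omega_k\|^2-\|\Omega_{k-1}\|^2\asymp\varrho^2$.

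Next, $g_k^Tp_k=-1$ gives $|x_k^Tp_k|\le1/\mu'+\rho_k\|p_k\|/2$, so that $P_k\rho_k^2\le2\|\Omega_k\|^2+4/\mu'^2$. While $\|\Omega_k\|\le m_0+1$, (2.14) therefore gives $f_k-f_{k+1}\gtrsim\rho_k^2/m_0^2$. For small $\varrho$ this implies $\rho_{k+1}\le(1-3\varrho)\rho_k$, which keeps the balls disjoint. We thus reach a first index $k'$ with $m:=\|\Omega_{k'}\|\in[m_0,m_0+1]$. No further bumps are added.

Since $\Omega_k\ne0$ for $1\le k\le k'$, some ball $\|x\|\le\rho_*$ misses the first $k'$ rays and all the bumps. Add $\chi(\|x\|/\rho_*)(F_{c_0}-F_0)$, with $c_0\le\rho_*/(4b)$. The result is $F_{c_0}+\Phi$, where $\Phi$ vanishes for $\|x\|\le\rho_*/2$ and has size at most $\varepsilon+O(c_0/\rho_*)$. Choose $c_0$ so that this is at most $2\varepsilon$.

The function is radial near the ball $\|x\|\le\rho_{k'+1}$, which is a level set and so contains all later iterates. By (2.16), $\Omega_k$ is constant for $k\ge k'$. For $k>k'$ we have $|x_k^Tp_k|\le1/\mu$, and so $P_k\rho_k^2=m^2+O(1)$. Then (2.14) gives $1-\rho_{k+1}/\rho_k\asymp m^{-2}$. Take $K$ to be the first index with $\rho_K\le bc_0$. □

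We now continue this run in a different way. Let $\omega>0$ be small, and apply Lemma 2.4 with $m_0=\omega^{-5}$. Let $E$ be the span of $x_1,g_1,\dots,g_K$. It contains the first $K$ rays.

*Labels and stages.* Let $e(\tau)=(\cos\tau,\sin\tau)^T$, and let $J$ be the rotation through $\pi/2$, so that $e'=Je$. For $k\ge K$ we define numbers $\tau_k$, starting from $\tau_K=0$, and isometries $Q_k$ from $R^2$ onto $\mathrm{span}(x_k,p_k)$, by

$$Q_ke(\tau_k)=\hat x_k,\qquad p_k^TQ_ke'(\tau_k)>0.$$

Each point $x$ of the $k$-th ray has $\hat x=Q_ke(\tau)$ for a unique $\tau\in[\tau_k,\tau_k+\pi)$, which we call its *label*. We let $\tau_{k+1}$ be the label of $x_{k+1}$. *Stage* $l$ consists of the iterations with $2\pi l\le\tau_k<2\pi(l+1)$. Its first index is $k_l$, and $\bar Q_l=Q_{k_l}$.

*Reference planes.* Let $Z$ be the complex space $L^2[0,1]$, regarded as a real Hilbert space. Let $S$ be multiplication by $it$, and let $z(s)\in Z$ be the function $t\mapsto e^{ist}$. Then

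$$z'=Sz\perp z,\qquad\|z'\|=1/\sqrt3,\qquad z(s)^Tz(s+\sigma)=\frac{\sin\sigma}\sigma.$$

For a $2\times2$ matrix $R$, write $z\otimes R$ for the map $v\mapsto z\otimes Rv$. Identify $\mathrm{span}(x_K,p_K)\oplus E^\perp$ isometrically with $Z\otimes R^2$, so that $Q_Kv=z(0)\otimes v$. Put $\Pi(s)=z(s)\otimes R^2$. Every unit vector of $\Pi(s+\sigma)$ is at distance

$$\Lambda(\sigma)=\big(1-\sigma^{-2}\sin^2\sigma\big)^{1/2}\asymp\min(1,|\sigma|)$$

from $\Pi(s)$, where $\Lambda(0)=0$. Define

$$s_0=0,\qquad\eta_l=m^{-5}+\omega\Lambda(s_l),\qquad s_{l+1}=s_l+2\pi\eta_l,$$

and let $l_0$ be the first index with $s_l\ge1$. Since $\Lambda$ is Lipschitz and $s_l$ grows geometrically until it reaches $1$, we have

$$\eta_l\le2\omega,\quad\eta_{l+1}=(1+O(\omega))\eta_l,\quad l_0=O(\omega^{-1}\log m),\quad\eta_l\ge\omega/2\ \text{ for }l\ge l_0.\tag{2.17}$$

*The drift.* Let $q(x)=-x^T(S\otimes J)x$, where the symmetric operator $S\otimes J$ is extended by zero on the orthogonal complement of $Z\otimes R^2$. Then $q$ vanishes on $E$ and on every $\Pi(s)$, and $\nabla q(z(s)\otimes v)=-2z'(s)\otimes Jv$. Put $\Psi(0)=0$ and

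$$\Psi(x)=h\,q(x)\big[\omega\,\mathrm{dist}(\hat x,E)+m^{-5}\chi_1(\|x\|)\big].$$

Here $\chi_1$ is a cutoff equal to $1$ on $[0,(\rho_K+\rho_{K+1})/2]$ and to $0$ on $[\rho_K,\infty)$. By (2.15), we can take its $j$-th derivative to be $O((m^2/\rho_K)^j)$ for $j=1,2$.

We have $|q(x)|\le2\|x\|\,\mathrm{dist}(x,E)$, and off $E$ the Hessian of $\mathrm{dist}(x,E)$ has norm at most $1/\mathrm{dist}(x,E)$. So $\Psi$ is continuously differentiable and has size $O(\omega+1/m)=O(\omega)$. Adding $\Psi$ changes neither $\varphi_k$ nor $g_k$ for $k\le K$.

*Corrections.* At the start of stage $l$, let $N_l$ be the component of $\bar Q_l$ orthogonal to $\Pi(s_l)$. Set

$$c_{l+1}=c_0\quad(l<l_0),\qquad c_{l+1}=c_0\,(f_{k_l}/f_{k_{l_0}})^{1/2}\quad(l\ge l_0).$$

Fix a smooth nondecreasing $\psi$, equal to $0$ on $(-\infty,-\frac14]$ and to $1$ on $[\frac14,\infty)$. The matrix $\Gamma=\int_\pi^{2\pi}\psi'(\cos\tau)e'(\tau)e'(\tau)^Td\tau$ is positive definite. With $u=\hat x^T\bar Q_le(0)$, define

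$$G_l(x)=F_{c_l}(x)+\Big(1-\chi\Big(\frac{\|x\|}{2c_l}\Big)\Big)\Big[\psi(u)\,(F_{c_{l+1}}-F_{c_l})(x)+h\psi'(u)\,x^TN_l\Gamma^{-1}J\bar Q_l^Tx\Big].$$

The first term in the bracket changes the profile. The second will remove the error $N_l$.

The $l$-th *window* is the interval $|\tau-2\pi l-3\pi/2|\le1$. Each point of a ray is given a *base function* as follows.

- It is $G_l$ if the label lies in the $l$-th window.
- It is $F_{c_l}$ if the label lies before the $l$-th window and after all earlier windows.
- It is $F_{c_0}$ on the rays with $k<K$.

The value and gradient presented at the point are those of its base function plus $\Phi+\Psi$.

A ray of stage $l$ involves only $F_{c_l}$, $G_l$ and $F_{c_{l+1}}$, which are known when the stage begins. Also $N_0=0$ and $c_1=c_0$, so $\varphi_K$ and $x_{K+1}$ are those of Lemma 2.4.

**Lemma 2.5** *If $\omega$ is small enough, the construction continues indefinitely and every stage is finite. There are rotations $R_l$, with $R_{l+1}=R_l+O(\omega\eta_l)$, such that for $k$ in stage $l$,*

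$$\|Q_k-z(s_l)\otimes R_l\|\le10\eta_l,\qquad N_l=O(\omega\eta_l),\qquad c_{l+1}/c_l=1-O(1/m),\tag{2.18}$$

$$Q_{k+1}-Q_k=(\tau_{k+1}-\tau_k)\big[2\eta_l\,(z'(s_l)\otimes R_l)\,e'e'^T+O(\omega\eta_l)\big],\tag{2.19}$$

$$\log(P_{k+1}/P_k)=(2/r'+O(\omega))\log(f_k/f_{k+1}).\tag{2.20}$$

*Here $e'=e'(\tau_{k+1})$. Moreover, $\tau_{k+1}-\tau_k$ and $1-f_{k+1}/f_k$ are $O(1/m)$.*

**Proof.** Let $R_l$ be the orthogonal polar factor of the $2\times2$ matrix that represents the component of $\bar Q_l$ in $\Pi(s_l)$. Then

$$\bar Q_l=z(s_l)\otimes R_l+N_l+O(\|N_l\|^2).\tag{2.21}$$

We prove by induction on $k$ that $x_k,p_k\in Z\otimes R^2$, that $R_l$ is a rotation, and that

$$\begin{gathered}\|\bar Q_l-z(s_l)\otimes R_l\|\le\sqrt\omega\,\eta_l,\qquad\|Q_k-z(s_l)\otimes R_l\|\le10\eta_l,\\|\rho_k/c_l-b|\le\omega,\qquad P_kf_k\ge P_Kf_K,\qquad0\le1-c_{l+1}/c_l\le\omega^3.\end{gathered}\tag{2.22}$$

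These hold at $k=K$. Assume that they hold up to an index $k$ in stage $l$. All implied constants below come from (2.22), so they do not grow during the induction.

*The ray.* By (2.22), $G_l-F_{c_l}$ has size $O(\omega)$. If $\|x\|>2c_l$ and $\hat x$ is within $O(\eta_l)$ of $\Pi(s_l)$, then $\Psi(x)=O(\eta_l^2)\|x\|^2$ and

$$\begin{aligned}(G_l-F_{c_l})(x)&=O(\|N_l\|\eta_l+\omega\eta_l^2)\|x\|^2,\\\nabla(G_l-F_{c_l})(x)&=O(\|N_l\|+\omega\eta_l)\|x\|.\end{aligned}\tag{2.23}$$

Here we used that the range of $N_l$ is orthogonal to $\Pi(s_l)$, and that $c_{l+1}\ne c_l$ only if $\eta_l\ge\omega/2$. The same bounds hold for $F_{c_{l+1}}-F_{c_l}$.

By (2.13), $g_k=hx_k+O(\omega\rho_k)$ and $f_k=(h/r'+O(\omega))\rho_k^2$. Hence $m_k:=\rho_k\|p_k\|\gtrsim m$, and $g_k^Tp_k=-1$ gives $\hat x_k^T\hat p_k=O(\omega)$. The whole ray therefore lies in the region $\|x\|\ge(b-O(\omega))c_l>2c_l$.

On the ray, $u=\cos\tau+O(\omega)$. So $G_l$ coincides with $F_{c_l}$ near points whose label has $\tau-2\pi l-3\pi/2\in[-2,-\frac12]$. It coincides with $F_{c_{l+1}}$ when this number is in $[\frac12,2]$. Thus the pieces of $\varphi_k$ fit together. For small $\omega$ each piece comes from a function in $\mathcal F_{\mu,L}$, and (2.14) applies.

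*The step.* By (2.14), the step has length $a_k\|p_k\|\asymp\rho_k/m_k$. Consequently

$$\tau_{k+1}-\tau_k=(1+O(\omega))\frac{a_kP_k}{m_k}\asymp\frac1{m_k},\qquad1-\frac{f_{k+1}}{f_k}\asymp\frac1{m_k^2}.\tag{2.24}$$

Along the step $\Phi=0$, and the second derivative in the direction $\hat p_k$ is $h+O(\omega)$. Hence

$$t_k=ha_kP_k+O(\omega),\qquad P_k(f_k-f_{k+1})=a_kP_k-\tfrac h2(a_kP_k)^2+O(\omega).$$

The last quantity is at least $\theta$, so $t_k(2-t_k)=(2h+O(\omega))P_k(f_k-f_{k+1})$. Also $\|g_{k+1}\|^2=(hr'+O(\omega))f_k$. Substituting in (2.2) and using (2.24), we obtain (2.20). Since $2/r'>1$, it follows that $P_{k+1}f_{k+1}\ge P_kf_k$.

By (2.24), $\log f_k$ falls by $O(1/m)$ per stage. This gives the last estimate in (2.18), including for the next stage. By (2.15), (2.17) and the definition of $c_l$, it also gives

$$f_{k+1}/c_l^2=hb^2/r'+O((l_0+2)/m)=hb^2/r'+O(\omega^2).$$

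Since $F_{c_l}(x_{k+1})=f_{k+1}+O(\omega^2)\rho_{k+1}^2$, we get $\rho_{k+1}/c_l=b+O(\omega^2)$. The same holds with $c_{l+1}$ in place of $c_l$. This preserves the second line of (2.22).

*The turn.* Write the component of $g_{k+1}$ orthogonal to $x_{k+1}$ as $-h\rho_{k+1}\xi$. The radial functions do not contribute to it. Differentiating $\Psi$ and $G_l$, and using $q(\hat x_{k+1})=O(\eta_l)$, we find that $g_{k+1}\in Z\otimes R^2$ and

$$\xi=\big[2\eta_l\,z'(s_l)\otimes R_l-\psi_kN_l\Gamma^{-1}\big]e'+O(\omega\eta_l).\tag{2.25}$$

Here $\psi_k=\psi'(\cos\tau_{k+1})$ if $\tau_{k+1}$ is in the $l$-th window, and $\psi_k=0$ otherwise.

In (2.25) we have treated $\chi_1$ as the constant $1$. If $\eta_l\ge m^{-2}$, the resulting error is $O(m^{-3})=O(\omega\eta_l)$. If $\eta_l<m^{-2}$, then $l<l_0$, and $f_{k+1}\le f_{K+1}$ gives

$$F_{c_0}(x_{k+1})\le F_{c_0}(x_{K+1})+O(m^{-4})\rho_K^2.$$

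By (2.15), $\chi_1$ is then equal to $1$ near $\rho_{k+1}$. So (2.25) holds in both cases.

The component of $p_k$ orthogonal to $x_{k+1}$ is a multiple $(1+O(\omega))\|p_k\|$ of $Q_ke'$. Moreover,

$$\nu_kh\rho_{k+1}/\|p_k\|=(1+O(\omega))(\tau_{k+1}-\tau_k).$$

By (2.1), $Q_{k+1}e'$ is therefore the unit vector along $Q_ke'+(1+O(\omega))(\tau_{k+1}-\tau_k)\xi$. We have $\xi=O(\eta_l)$, $\xi^TQ_ke'=O(\omega\eta_l)$ and $Q_{k+1}e(\tau_{k+1})=Q_ke(\tau_{k+1})$. Hence

$$Q_{k+1}-Q_k=(\tau_{k+1}-\tau_k)\big[\xi e'^T+O(\omega\eta_l)\big].\tag{2.26}$$

Summing from $k_l$ gives $\|Q_{k+1}-z(s_l)\otimes R_l\|\le(4\pi/\sqrt3+O(\sqrt\omega))\eta_l<10\eta_l$.

If $k+1=k_{l+1}$, this sum is a Riemann sum over one period, with mesh $O(1/m)$. The mean of $2e'e'^T$ is the identity. By the definition of $\Gamma$ and (2.21),

$$\bar Q_{l+1}=\bar Q_l+2\pi\eta_l\,z'(s_l)\otimes R_l-N_l+O(\omega\eta_l)=z(s_{l+1})\otimes R_l+O(\omega\eta_l).$$

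Thus $N_{l+1}=O(\omega\eta_{l+1})$ and $R_{l+1}=R_l+O(\omega\eta_l)$. This completes the induction, and (2.19) now follows from (2.25) and (2.26).

Finally, within one stage $f_k$ is bounded away from zero. By (2.20), $m_k$ is bounded there, and (2.24) shows that the stage is finite. □

It remains to show that all the data come from one function.

**Lemma 2.6** *Give each point of each ray the value and gradient of its base function, and give the origin zero value and gradient. If $\omega$ is small enough, some function in $\mathcal F_{\mu'-\varepsilon,L'+\varepsilon}$ interpolates these data.*

**Proof.** Expression (2.5) can be rewritten as

$$f_x-f_y-\tfrac12(g_x+g_y)^T(x-y)+\frac{L-\mu}8\|x-y\|^2-\frac{\|g_x-g_y-\frac{L+\mu}2(x-y)\|^2}{2(L-\mu)}.$$

Widening the class by $\varepsilon$ at both ends increases this by at least $\frac\varepsilon4\|x-y\|^2$. For each pair $x,y$ it is therefore enough to find one function of $\mathcal F_{\mu'-\varepsilon,L'+\varepsilon}$ that matches both data, or to prove, with the parameters $\mu',L'$, that

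$$I(x,y),\ I(y,x)\ge-O(\omega)\|x-y\|^2.\tag{2.27}$$

*Separation of the planes.* Let $j$ and $k$ lie in stages $i\le l$, with $\tau_k-\tau_j\ge2$. We claim that, for every unit vector $v$,

$$\mathrm{dist}(Q_kv,\ \mathrm{range}\,Q_j)\gtrsim\eta_i+\eta_l.\tag{2.28}$$

Let $n_0$ be a large absolute constant, and take $\omega$ small in terms of $n_0$. If $l-i>n_0$, then (2.17) gives $s_l-s_i\ge n_0\max(\eta_i,\eta_l)$. By (2.18), the distance is at least $\Lambda(s_l-s_i)-10(\eta_i+\eta_l)$, and (2.28) follows.

If $l-i\le n_0$, summing (2.19) gives

$$Q_k-Q_j=\eta_i\,(z'(s_i)\otimes R_i)\int_{\tau_j}^{\tau_k}2e'e'^Td\tau+O(\omega\eta_i).$$

The integral has eigenvalues $\tau_k-\tau_j\pm\sin(\tau_k-\tau_j)\ge1$. The plane $z'(s_i)\otimes R^2$ is orthogonal to the range of $Q_j$ up to $O(\eta_i)$. This proves (2.28) in the remaining case.

*Pairs with a common function.* Call the points on rays with $k<K$ *old*, and assign them to stage $0$. One of the functions $F_{c_l}$ or $G_l$ matches both data in each of these cases:

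- one point is the origin;
- one point is old, and the other is old or has label at most $3\pi$;
- the two labels differ by at most $1$.

The last case uses the agreement of $G_l$ with its neighbors, shown in the proof of Lemma 2.5. By (2.18), that agreement also holds on rays of the adjacent stages. All these functions belong to $\mathcal F_{\mu'-\varepsilon,L'+\varepsilon}$.

*The other pairs.* Let $x$ and $y$ lie on rays of stages $i$ and $l$. We first check that $\|\hat x-\hat y\|\gtrsim\eta_i+\eta_l$.

If the labels differ by a number in $(1,5.5]$, the two isometries differ by $O(\omega)$, and so $\|\hat x-\hat y\|\gtrsim1$. If they differ by more than $5.5$, the initial labels of the two rays differ by more than $5.5-\pi>2$, and (2.28) applies. If $x$ is old, apply (2.28) with $j=K$, noting that $\mathrm{dist}(\hat y,E)=\mathrm{dist}(\hat y,\Pi(0))$. In every case we obtain

$$\|x-y\|\gtrsim(\eta_i+\eta_l)\max(\|x\|,\|y\|).\tag{2.29}$$

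Call a change of the data *negligible* if it is $O(\omega)\|x-y\|^2$ in the values and $O(\omega)\|x-y\|$ in the gradients. Such a change preserves (2.27), provided that $g_x-g_y=O(\|x-y\|)$. By (2.18), (2.23) and (2.29), it is negligible to replace the base functions by $F_{c_i}$ at $x$ and $F_{c_l}$ at $y$.

Suppose first that $|s_l-s_i|<1/\omega$. By (2.17), the profile changes in only $O(\omega^{-2})$ of the intermediate stages. Hence $c_l/c_i=1+O(\omega^{-2}/m)=1+O(\omega^3)$. If $c_l\neq c_i$, then $\eta_i+\eta_l\ge\omega/2$, so by (2.29) it is also negligible to replace $c_l$ by $c_i$. Both data then come from $F_{c_i}\in\mathcal F_{\mu',L'}$, which gives (2.27).

Suppose next that $|s_l-s_i|\ge1/\omega$. Then $\hat x^T\hat y=O(\omega)$ by (2.18). Thus $\|x-y\|\gtrsim\|x\|+\|y\|$, and $g_x-g_y=O(\|x-y\|)$. Let $u_x=\min(c_i,\|x\|)\hat x$ and $u_y=\min(c_l,\|y\|)\hat y$ be the maximizers in the definitions of $F_{c_i}(x)$ and $F_{c_l}(y)$. Substitution in (2.5) gives

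$$I(x,y)=M(x-u_x)^T(u_x-u_y)\ge-M|\hat x^T\hat y|\,\|x\|\,\|y\|.$$

The same bound holds for $I(y,x)$, and (2.27) follows. □

**Proof of Theorem 2.3.** Let $f$ be the function of Lemma 2.6 plus $\Phi+\Psi$. For small $\omega$, the size of $\Phi+\Psi$ is at most $3\varepsilon$, so $f\in\mathcal F_{\mu,L}$. Its minimum is $f(0)=0$, and it reproduces every $\varphi_k$ and $g_k$ of the construction.

Restrict $f$ to an $(N+1)$-dimensional subspace containing $x_1,g_1,\dots,g_N$. The restriction belongs to $\mathcal F_{\mu,L}$, has the same minimum, and gives the same data for $N$ iterations. Since the line search is efficient, induction on $k$ shows that no step was ever replaced by an exact one. The constructed sequence is therefore a true run of the method.

We have $2/r'=1+1/\zeta^*(\kappa')>1+1/\zeta$. For small $\omega$, (2.20) gives $P_k\ge P_K(f_K/f_k)^{1+1/\zeta}$ for $k\ge K$. By (2.14),

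$$f_k-f_{k+1}\le Cf_k^{1+1/\zeta}\quad\text{for }k\ge K,$$

where $C$ does not depend on $k$ or $N$. Since $f_{k+1}\ge f_k/2$ for $k\ge K$, the increments of $f_k^{-1/\zeta}$ are bounded. This gives (2.12). □

**Corollary 2.7** *Let $0<\mu<L$. Consider the exponents $\zeta$ for which some efficient line search and some constant $C$ guarantee that the method (1.2) satisfies*

$$f_k-f^*\le C(f_1-f^*)\,k^{-\zeta}$$

*for all $k$, all dimensions, all $f\in\mathcal F_{\mu,L}$ and all starting points. Their supremum is $(\sqrt\kappa+1)/(\sqrt\kappa-1)$. It is approached by (1.4) as $\delta\to1$, and by (1.5) as $\delta\to\infty$.*

**Proof.** Both Armijo-type searches are efficient, and $\bar\delta\to1$ in the stated limits. So Theorem 2.2 gives every exponent below $\zeta^*(\kappa)$. An exponent above $\zeta^*(\kappa)$ would contradict Theorem 2.3, applied with an intermediate exponent and large $N$. □

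## 3 SOME REMARKS

Theorem 2.3 shows that no efficient line search gives the DY method a dimension-independent linear rate on $\mathcal F_{\mu,L}$, however close $\kappa$ is to $1$. Steepest descent has such a rate under (2.11). In Hilbert space, the proof gives a single function on which (2.12) holds for all $k$. Since $2\mu(f_k-f^*)\le\|g_k\|^2\le2L(f_k-f^*)$, the same exponents apply to $\|g_k\|^2$.

One rule reaches the limiting exponent for all condition numbers at once. Use the Armijo line search with $\delta=1-1/\log(k+2)$ at iteration $k$. For each fixed $\bar\delta<1$, (2.3) holds from some index on, so (2.9) holds with a constant depending on the run. The lower bound on $a_k$ loses only a factor $\log(k+2)$. Under the hypotheses of Theorem 2.2 we get $f_k-f^*\le k^{-r/(2-r)+o(1)}$, which for $\mu=0$ is $k^{-1+o(1)}$. This rule has no fixed $\theta$ in (2.11), so Theorem 2.3 does not cover it.

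The points $w_k$ in Theorems 2.1 and 2.2 resemble the auxiliary sequences used for accelerated gradient methods [8]. Here they serve to bound the directions in terms of the current error. The resulting estimate (2.9) takes the place of the estimate $P_k\le\sum_{i\le k}\|g_i\|^{-2}$ used in [3].

Several questions are not settled here. We do not claim that the exponent in (2.7) is sharp for a fixed $\bar\delta$. The dimension in Theorem 2.3 grows with the number of iterations, and the functions constructed need not be twice differentiable at the minimizer. Randomized and nonmonotone line searches also lie outside that theorem, as do rules that use full gradients at trial points.
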